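# Transformer Approximations Beyond ReLUs: The Head–Width–Depth Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the approximation rate of attention-only softmax Transformers. With $H\ge2$ heads, width $W$ and $K$ layers, the optimal uniform error on the unit ball of $W^{r,\infty}([0,1]^n)$, $n\ge 2$, is
$$\big(H\,K^2\min\{W,H^{K-1}\}^2\big)^{-r/n}$$
up to logarithmic factors, when weights may be exponentially large. Heads therefore multiply across layers. Accuracy $\epsilon$ takes $\Theta(\ln(1/\epsilon))$ heads in total, and this count holds with no restriction on width, weights or temperature. For the reciprocal and the square root, the optimal total is $\Theta(\ln\ln(1/\epsilon))$ under a mild weight bound. Both counts are exponentially smaller than those obtained by translating ReLU networks.

## 1 Introduction

We ask how many heads softmax attention needs to approximate a function, and we answer with matching upper and lower bounds.

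Our starting point is the translation theorem of Hu, Lu, Lee and Liu (2026), cited below as HLLL. It compiles a ReLU network into an attention-only Transformer by spending a group of heads on each neuron. For $r$-smooth functions of $n$ variables, this gives $O(\epsilon^{-n/r}\ln(1/\epsilon))$ heads in each of $O(\ln(1/\epsilon))$ layers. HLLL single out the head count as a main overhead. They ask whether it can be tightened, and they ask for matching lower bounds on specific targets.

Translation misses two features of attention. First, a head multiplies a whole vector by a nonlinear scalar, so a layer can multiply the number of features by $H$. Second, a score is a bilinear form in two tokens, so one head can read a whole matrix of coefficients. After $K-1$ layers, two tokens can each hold $H^{K-1}$ features. The last layer applies $H$ bilinear forms to them. This gives $H^{2K-1}$ coefficients. We show that all of them can be used, and that extra width adds nothing.

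**Contributions.**

- **The head–width–depth law (Theorem 4.1).** We find the optimal Sobolev rate for the Transformer class of HLLL, jointly in heads, width and depth.
- **Optimal head counts for universality (Corollaries 5.1 and 5.2).** Two heads and logarithmic depth suffice. At fixed depth $K$, the optimal number of heads is $\epsilon^{-n/(r(2K-1))}$ up to logarithms.
- **Optimal head counts for specific targets (Theorem 5.1).** The reciprocal, the square root and the diffusion schedule $\sqrt{1-e^{-t}}$ each need $\Theta(\ln\ln(1/\epsilon))$ heads.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the law, Section 5 gives head counts, and Section 6 outlines the main proof. Section 7 discusses limitations. The appendices contain complete proofs.

## 2 Related Work

**Approximation Rates.** ReLU networks of width $W_f$ and depth $K_f$ have optimal rate $(W_fK_f)^{-2r/n}$ up to logarithms (Yarotsky, 2018; Lu et al., 2021). For Transformers with feedforward layers, Lai and Sun (2026) obtain minimax regression rates, and He et al. (2026) prove upper and lower bounds that do not match. *Approximation Theory for Transformers* (2026) proves optimality in the parameter count when weights depend continuously on the target. We make no continuity assumption and treat heads as a separate resource.

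**Heads and Width.** Amsel et al. (2024), Yu et al. (2025) and Hsu (2026) prove head lower bounds for one attention layer. The closest lower bound to ours is that of Rajaraman et al. (2026). They remove the embedding dimension from a single layer and then count Boolean functions. Our Lemma 4.1 removes it at every depth. That lemma is a restatement of the path decomposition of Dong et al. (2021) and Elhage et al. (2021). Levine et al. (2020) find a related transition at depth logarithmic in width, for the separation rank of attention without softmax.

**Borrowed Techniques.** Gating against a blank token and encoding masks in weights come from Huben and Morris (2023) and HLLL. Lower bounds by rational approximation go back to Paturi and Saks (1994) and Siu et al. (1994). Our constructions use divided differences (Mhaskar, 1996), the splitting of exponents (Paterson and Stockmeyer, 1973) and local Taylor expansion (Yarotsky, 2017). They also use bit extraction (Bartlett et al., 1998), in the angle-doubling form of Piantadosi (2018). Doubly logarithmic bounds are known for rational networks and for square-root algorithms (Boullé et al., 2020; Bshouty et al., 1997). Those lower bounds rest on algebraic degree and do not cover exponentials.

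## 3 Preliminaries

**Notations.** The input is $X\in\mathbb R^{d\times n}$. Put $D=dn$ and $m=n+1$. The universality theorem of HLLL is the case $d=1$. Constants $c,C>0$ depend only on $d,n,r$ and may change from line to line. We write $\|\cdot\|$ for the Frobenius norm and $\delta=1/\epsilon$. We also use
$$\sigma(t)=\frac1{1+e^{-t}},\qquad \mathrm{clip}(t)=\min\{1,\max\{0,t\}\},\qquad \mathrm{hat}(t)=\mathrm{ReLU}(1-|t|).$$

**Definition 3.1 (Transformer Class).** An $H$-head layer is the map
$$\mathrm{Attn}(Z)=\sum_{h=1}^HV_hZ\,\mathrm{Softmax}(Z^\top A_hZ),$$
with softmax applied to columns. A $K$-layer Transformer computes
$$Z_0=\begin{bmatrix}X\ \ 0\\ I_m\end{bmatrix},\qquad Z_k=\mathrm{Attn}_k(Z_{k-1}),\qquad g(X)=(Z_K)_{11}.$$
It lies in $\mathcal T(H,W,K,B)$ if every $Z_k$ has at most $W$ rows and all $\|V_h\|,\|A_h\|\le B$. We assume $W\ge d+m$ and $B\ge16$. Either may be infinite. The *total number of heads* is $HK$.

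This is the class of HLLL with the inverse temperature absorbed into $A_h=\lambda W_K^\top W_Q$. In their notation, $B$ bounds $C_V$ and $\lambda C_{KQ}$. We call column $m$ the *padding token*.

**Definition 3.2 (Optimal Error).** Let $\mathcal F$ be the unit ball of $W^{r,\infty}([0,1]^{d\times n})$. Set
$$\mathcal E(H,W,K,B)=\sup_{f\in\mathcal F}\ \inf_{g\in\mathcal T(H,W,K,B)}\ \sup_{X\in[0,1]^{d\times n}}|f(X)-g(X)|.$$

## 4 Main Result: The Head–Width–Depth Law

We first identify how much width a network can use.

**Lemma 4.1 (Effective Width).** Every $K$-layer, $H$-head Transformer computes the same function as one of width at most $(d+m)H^{K-1}$. This remains true if softmax is replaced by any other map.

*Proof.* See Appendix B.1. ∎

Define the *effective width* and the *capacity* by
$$w=\min\{W,H^{K-1}\},\qquad N=HK^2w^2.$$

**Theorem 4.1 (Head–Width–Depth Law).**

1. For all $H,W,K,B$,
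$$\mathcal E(H,W,K,B)\ge c\,\big(N\ln(N\ln B)\big)^{-r/D},\qquad \mathcal E(H,W,K,\infty)\ge c\,N^{-4r/D}.$$
2. Let $n\ge2$, $H\ge2$, $W\ge C$ and $\ln B\ge N^C$. Suppose $d=1$ or $K>d$. Then
$$\mathcal E(H,W,K,B)\le C\,\Big(\max\Big\{Hw^2,\ \frac{N}{\ln^2N}\Big\}\Big)^{-r/D}.$$

*Proof.* Appendix B proves the first part and Appendix C the second. ∎

The bounds agree up to powers of $\ln N$ whenever $N^C\le\ln B\le\exp(\mathrm{polylog}\,N)$. The exponents still agree for $\ln B\le\exp(N^{o(1)})$. We note three consequences.

- **Every layer changes the exponent.** At fixed $K$ and unlimited width, the error is $H^{-(2K-1)r/D}$ up to logarithms.
- **Width has a threshold.** Capacity grows quadratically in $W$ until $W\approx H^{K-1}$, and then stops growing.
- **Translation loses capacity.** The HLLL translation needs both heads and width of order $W_f$. Even the best ReLU networks therefore give capacity $K^2\min\{H,W\}^2$ up to logarithms. At $H=2$ and $W=2^K$, this is of order $K^2$, whereas $N$ is exponential in $K$.

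## 5 Optimal Head Counts

Table 1 compares our counts with the constructions of HLLL.

| Target | Total heads in HLLL | Optimal total | Weight bound for optimality |
|---|---|---|---|
| Sobolev ball | $O(\delta^{D/r}\ln^2\delta)$ | $\Theta(\ln\delta)$ | none |
| $1/x$ and $\sqrt x$ | $O(\ln^5\delta)$ | $\Theta(\ln\ln\delta)$ | $\ln\ln B\le\sqrt{\ln\delta}$ |
| $\sqrt{1-e^{-t}}$ | $O(\ln^5\delta)$ | $\Theta(\ln\ln\delta)$ | $\ln\ln B\le\sqrt{\ln\delta}$ |

*Table 1: Heads needed for error $\epsilon=1/\delta$. All lower bounds allow unlimited width. The networks of HLLL have $\ln\ln B=O(\ln\ln\delta)$.*

### 5.1 Universal Approximation

Let $n\ge2$ and let $\epsilon$ be small.

**Corollary 5.1 (Two Heads Suffice).** Every $f\in\mathcal F$ is approximated within $\epsilon$ by a Transformer with
$$H=2,\qquad W=O(\delta^{D/(2r)}),\qquad K=O(\ln\delta),\qquad \ln B=O(\ln^4\delta).$$
Conversely, $\mathcal E(H,\infty,K,\infty)\le\epsilon$ implies $HK\ge c\ln\delta$.

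Compared with the universality theorem of HLLL, the depth has the same order and the width drops to roughly its square root. The weights are quasi-polynomial in $\delta$, as their inverse temperature is.

**Corollary 5.2 (Sharp Tradeoff).** Allow unlimited width and $\ln B\le\delta^a$, where $a$ is a large fixed constant. To approximate all of $\mathcal F$ within $\epsilon$:

1. At fixed $K$, with $d=1$ or $K>d$, the least $H$ is $\delta^{D/(r(2K-1))}$ up to a power of $\ln\delta$.
2. At fixed $H\ge2$, the least $K$ is $\frac D{2r}\log_H\delta+O(\ln\ln\delta)$.
3. At $H=1$, the depth must be $\Omega(\delta^{D/(2r)}/\sqrt{\ln\delta})$.
4. The least total number of heads is $\frac3{\ln3}\cdot\frac D{2r}\ln\delta+O(\ln\ln\delta)$. Three heads per layer attain it.

*Proofs.* See Appendix C.3. ∎

### 5.2 Target-Specific Approximation

Counting says nothing about a single target, so the next lower bound uses a different method. Here $d,n\ge1$ are arbitrary, $x=X_{11}$, and the other input entries are zero.

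**Theorem 5.1 (Reciprocal, Square Root and Noise Schedule).** Let $f$ be $1/x$ or $\sqrt x$ on $[\epsilon,1/\epsilon]$, or $\sqrt{1-e^{-x}}$ on $[\epsilon,C_X]$ for a fixed $C_X\ge1$. For small $\epsilon$:

1. Error $\epsilon$ is attained with $H=2$, $W=O(1)$, $K=O(\ln\ln\delta)$ and $\ln B=O(\ln\delta\,(\ln\ln\delta)^3)$.
2. Every Transformer with error at most $\epsilon$, of any width, satisfies
$$HK\ge c\ln\frac{\ln\delta}{\ln\ln(B\delta)}.$$

*Proof.* See Appendix D. ∎

The lower bound fixes which attention weights are negligible. The remaining network is then holomorphic on a disc about the origin. Such a function can follow a negative power of $x$ on only a few scales. There are about $\ln\delta$ scales and only $2^{O(HK)}$ choices of negligible weights.

## 6 Proof Sketch of Theorem 4.1

**Step 1: Lower Bound.** We replace softmax by a rational map of degree polynomial in $K\ln(HB)$. We then apply Lemma 4.1, leaving $O(KHw^2)$ parameters. The order matters, because the lemma does not preserve weight bounds. A sign-pattern count depends only on the logarithm of the degree. This is why $B$ enters through $\ln\ln B$.

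**Step 2: Few Layers.** We approximate $f$ by a sum $\sum_ac_ae^{a\cdot x}$ over a box of integer frequencies. We write the box as a sum of $2K-1$ sets of size at most $H$. Two tokens each build the exponentials for $K-1$ of these sets, sharing the same heads. The last layer supplies the remaining set and all the coefficients.

**Step 3: Many Layers.** Once $K$ exceeds a multiple of $\ln N$, the network can locate its input on a grid. Each layer then stores about $Hw^2$ real numbers, and each number stores about $K$ bits of Taylor coefficients.

## 7 Concluding Remarks

The approximation power of attention-only Transformers is governed by the single quantity $HK^2\min\{W,H^{K-1}\}^2$. The large head counts of ReLU translation come from the translation and are not intrinsic to attention.

**Practicality.** A residual connection acts as one more head, with attention matrix $I_m$. So the lower bounds of Theorem 4.1 hold for residual networks with $H+1$ in place of $H$. Feedforward layers break Lemma 4.1 and are not covered. As in HLLL, heads may have full rank and $d,n$ are fixed. Our fixed-depth construction uses exponentially large weights, and we make no claim about training.

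**Future Directions.** With unrestricted weights, Theorem 4.1 determines the exponent only within a factor of four, and Theorem 5.1 gives no lower bound. We also leave open the exact logarithmic factors, and the sharp rate when $n=1$, when $H=1$, or when $d>1$ and $K\le d$.

# Appendix

## A Auxiliary Lemmas

A *masked* layer specifies, for each head and query, a nonempty set of allowed keys. Its softmax runs over those keys only.

### A.1 Stability and Masks

**Lemma A.1 (Stability).** Take a network, masked or not, with $\|Z_0\|\le\rho$ and $\rho\ge1$. Let $\beta\ge C_0K^2\ln(2mHB\rho)$ for a large absolute constant $C_0$. Suppose $Z'_0=Z_0$ and, for some $\eta\le1$,
$$\|Z'_k-\mathrm{Attn}_k(Z'_{k-1})\|\le\eta\|Z'_{k-1}\|\quad\text{for all }k.$$
Then all states and logit matrices of both sequences have norm at most $e^\beta$, and corresponding ones differ by at most $\eta e^\beta$. Changing every attention weight by at most $\xi$ meets the hypothesis with $\eta=mHB\xi$.

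*Proof.* Put $R=2mHB\rho$. An attention matrix has norm at most $\sqrt m$, so both $k$-th states have norm at most $R^{k+1}$. Softmax is $1$-Lipschitz in the Euclidean norm. Hence every layer and every logit map is $R^{2K+5}$-Lipschitz on the ball of radius $R^{K+1}$. Sum the $K$ propagated errors. ∎

**Lemma A.2 (Removing Masks).** Suppose each layer of a masked network receives $I_m$ in fixed rows of its input. For $\xi\in(0,1)$, there is an unmasked network with the same $H,W,K$ whose output is within $\xi$. Its weight bound satisfies $\ln B'\le C(\beta+\ln(1/\xi))$.

*Proof.* Use the rows $I_m$ to subtract $\Gamma=C_1e^\beta/\xi$ from every forbidden logit. At the states of the masked network, the new attention weights are within $me^{2e^\beta-\Gamma}$ of the masked ones. Apply Lemma A.1 to the new network, with $C\beta\ln\Gamma$ in place of $\beta$. The output moves by at most $\exp(C\beta\ln\Gamma+2e^\beta-\Gamma)$. Since $\beta\le\ln\Gamma$, this is below $\xi$ for large $C_1$. ∎

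### A.2 Programs

Our constructions retain the input rows and the position rows $I_m$. They add two *banks* of rows, or one bank if $n=1$. Bank $i\in\{1,2\}$ is zero outside column $i$, where it holds a vector $z^i$ of *registers*. Position row $i$ supplies a constant, so we put $\bar z^i=(1,z^i)$.

We use four kinds of masked heads. In the last three, the value map vanishes on the padding token, and every query not mentioned attends only to that token. So the bank structure is preserved exactly.

- **Keep.** Each token attends to itself. The head copies the input and position rows and applies an affine map to each bank.
- **Load.** Token $j$ attends to token $p\le n$. The head copies column $p$ of $X$ into bank $j$.
- **Gate $i\to j$.** Token $j$ attends to token $i$ with logit $u=(\bar z^i)^\top A\bar z^j$, and to the padding token with logit $0$. The head adds $\sigma(u)V\bar z^i$ to bank $j$.
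- **Probe.** Fix $\tau\in\mathbb R$ and $\gamma\in[0,\infty)^n$. Token $j$ attends to each token $p$ with $\gamma_p>0$, with logit $\tau X_{1p}+\ln\gamma_p$, and to the padding token with logit $0$. All data tokens have the same value $v$. The head adds $\big(1-1/(1+\sum_p\gamma_pe^{\tau X_{1p}})\big)v$ to bank $j$.

A gate $1\to1$ and a gate $2\to2$ use disjoint rows. They can therefore *share one head*, by taking direct sums of their matrices.

A *program* is a sequence of layers made of these heads, with a keep head in every layer except possibly the last. Its output is a register of bank 1. We also allow four idealized terms.

| Added term | Heads | Realization as $\eta\to0$ |
|---|---|---|
| $e^uV\bar z^i$ | one gate | $\eta^{-1}\sigma(u+\ln\eta)V\bar z^i$ |
| $uV\bar z^i$, for $i=j$ | one gate and the keep head | $4\eta^{-1}(\sigma(\eta u)-\frac12)V\bar z^i$ |
| $\mathrm{ReLU}(u)$, for $u$ affine in $z^j$ | one gate | $u\,\sigma(u/\eta)$ |
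| $e^uu'$, for logits $u,u'$ | two gates | $\eta^{-1}(e^{u+\eta u'}-e^u)$ |

In the last row, both exponentials are realized by the first row with parameter $\eta^2$. With two heads, a product, ReLU, clip, hat or absolute value thus costs $O(1)$ layers.

**Lemma A.3 (Compilation).** Let $R\ge2$ bound $H$, $W$ and the coefficients of a program. Suppose it also bounds the inputs, registers and exponentials $e^u$ throughout the domain. For $\xi\in(0,1)$, a Transformer with the same $H,W,K$ computes the output within $\xi$, and $\ln B\le CK^3\ln(R/\xi)$.

*Proof.* Within distance $R^{-C}$ of a true register state, each logit changes by at most $1$. On this neighborhood an ideal layer is $R^C$-Lipschitz, and its realization has error at most $\eta R^C$. Take $\eta=\xi R^{-C'K}$ with $C'$ large. By induction the computation stays in these neighborhoods and ends within $\xi/2$ of the true output. The masked weights are at most $R^C\eta^{-3}$. Let the last layer write only the output row, and apply Lemma A.2. ∎

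## B Proof of the Lower Bound

### B.1 Proof of Lemma 4.1

Let $S_{k,h}$ be the attention matrices of layer $k$. Put $Y_0=Z_0$, and let $Y_k$ be the vertical stack of $Y_{k-1}S_{k,1},\dots,Y_{k-1}S_{k,H}$. It has $(d+m)H^k$ rows. By induction $Z_k=U_kY_k$, where
$$U_0=I,\qquad U_k=[\,V_{k,1}U_{k-1}\ \cdots\ V_{k,H}U_{k-1}\,].$$
These matrices do not depend on the input.

Build a new network with score matrices $U_{k-1}^\top A_{k,h}U_{k-1}$. For $k<K$, let value matrix $h$ be the inclusion into block $h$. For $k=K$, let it be the first row of $V_{K,h}U_{K-1}$. This network has states $Y_0,\dots,Y_{K-1}$ and the same output. No property of softmax was used. ∎

### B.2 A Rational Softmax

**Lemma B.1.** For $\beta\ge2$, there is a rational map of degree at most $\beta^C$ that approximates softmax entrywise within $e^{-3\beta}$ on $[-e^\beta,e^\beta]^m$. Its common denominator has no zero on this cube.

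*Proof.* Newman (1964) approximates $|t|$ on $[-1,1]$ within $3e^{-\sqrt q}$ by a rational function of degree $q\ge5$. Rescale it and apply $\max\{a,b\}=(a+b+|a-b|)/2$ a total of $m-1$ times. We get a rational function $\mu$ of degree at most $\beta^C$ with $|\mu(u)-\max_pu_p|\le1$ on the cube.

The numbers $t_p=\mu(u)+1-u_p$ are nonnegative, and one of them is at most $2$. Also $\mathrm{Softmax}(u)_p=e^{-t_p}/\sum_ie^{-t_i}$.

Let $T_q(t)=\sum_{j\le q}t^j/j!$. For $0\le t\le q/6$, Taylor's theorem gives $0\le e^t-T_q(t)\le2^{-q}e^t$. For $t\ge q/6$, monotonicity gives $T_q(t)\ge e^{q/6}/2$. Hence
$$|1/T_q(t)-e^{-t}|\le2e^{-q/6}\quad\text{for all }t\ge0.$$
Replace each $e^{-t_p}$ by $1/T_q(t_p)$ with $q=\lceil C\beta\rceil$. Since $\sum_ie^{-t_i}\ge e^{-2}$, the error bound follows. ∎

### B.3 Proof of Theorem 4.1, Part 1

Divide the input cube into $J^D$ equal cells, and place a smooth bump of height $c_0J^{-r}$ in each. For small $c_0$, every signed sum of these bumps lies in $\mathcal F$.

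Suppose $\mathcal E<c_0J^{-r}/2$. Then the class realizes all $2^{J^D}$ sign patterns at the cell centers, with margin $c_0J^{-r}/2$. It suffices to bound $J$.

**Finite $B$.** Choose $\beta$ as in Lemma A.1, and increase it by $O(\ln(2J))$ so that $e^{-\beta}<c_0J^{-r}/2$. Replace every softmax by the map of Lemma B.1. By Lemma A.1, applied layer by layer, all logits stay in the cube and the output moves by at most $e^{-\beta}$. So the rational networks still realize every sign pattern.

Now apply Lemma 4.1 if $W>H^{K-1}$, and pad with zero rows. All these networks belong to one architecture with $p\le CKHw^2$ parameters.

Fix an input. Each state is a matrix of rational functions of the parameters. A layer has $Hm$ softmax columns, so passing to a common denominator multiplies the degree bound by at most $CH\beta^C$. The sign of the output is the sign of its numerator times its denominator. This is a polynomial of degree at most $\Delta=(H\beta)^{CK}$.

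Warren (1968) shows that $M\ge p$ polynomials of degree at most $\Delta$ in $p$ variables have at most $(4e\Delta M/p)^p$ strict sign patterns. Therefore
$$J^D\le Cp\ln(2\Delta)\le CN\ln(H\beta)\le CN\big(\ln(N\ln B)+\ln J\big).$$
This implies $J^D\le CN\ln(N\ln B)$. Taking the first integer $J$ that violates this inequality gives the claimed bound.

**Infinite $B$.** We use the theorem of Karpinski and Macintyre (1997), in the form of Anthony and Bartlett (1999, Theorem 8.14). A classifier with $p$ real parameters, computed by $t$ arithmetic operations, exponentials and comparisons, has VC dimension $O(p^2t^2)$. By Lemma 4.1 we may take $p,t\le CKHw^2$. Thus $J^D\le CN^4$. ∎

## C Proof of the Upper Bound

Write $x=\mathrm{vec}(X)\in[0,1]^D$. Whenever a claimed error bound is at least a positive constant, the zero network attains it after enlarging $C$.

### C.1 Few Layers

A *box* is a set $\prod_i\{0,\dots,q_i-1\}\subset\mathbb Z^D$, with sides $q_i$.

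**Lemma C.1 (Splitting a Box).** Let $Q$ be a box, let $b_1,\dots,b_l$ be positive integers, and put $\Pi=|Q|\prod_jb_j$. Suppose every side of $Q$ is at most $\Pi^{1/D}$. Then there are sets $G_j\subset\mathbb Z_{\ge0}^D$, with $0\in G_j$ and $|G_j|\le b_j$, such that $Q+G_1+\dots+G_l$ is a box. All its sides lie between $M=\lfloor\Pi^{1/D}/4\rfloor$ and $\Pi^{1/D}$.

*Proof.* Start with $G_j=\{0\}$ and spend the budgets $b_j$ in order. Suppose side $i$ has length $q<M$, and let $b$ be what remains of the current budget.

If $qb<M$, add the progression $\{0,q,\dots,(b-1)q\}e_i$ to the current set as a sumset. The side becomes $qb$, and we move to the next budget. Otherwise use only $k=\lceil M/q\rceil\le b$ terms. The side then lies in $[M,2M)$, and a budget of $\lfloor b/k\rfloor\ge b/(2k)$ remains.

Consider the volume of the box times the product of the remaining budgets. It starts at $\Pi$. The first move preserves it. The second loses a factor of at most $2$, and occurs at most once per side. For each side, its length times its loss is at most $\Pi^{1/D}$. The inequality is strict for a side shorter than $M$. So the budgets cannot run out while such a side remains. ∎

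**Proposition C.1.** Under the hypotheses of Theorem 4.1, part 2, we have $\mathcal E\le C(Hw^2)^{-r/D}$.

*Proof.*

**Exponential sums.** The function $y\mapsto f(\ln y_1,\dots,\ln y_D)$ has bounded $W^{r,\infty}$ norm on $[1,e]^D$. By Jackson's theorem, a polynomial of degree less than $M$ in each variable approximates it within $CM^{-r}$. Thus
$$\Big|f(x)-\sum_{a\in\{0,\dots,M-1\}^D}c_ae^{a\cdot x}\Big|\le CM^{-r}.\tag{C.1}$$
The polynomial is bounded on $[1,e]^D$. Bernstein's growth bound and Cauchy's estimate then give $|c_a|\le e^{CM}$.

**Exponentials from probes.** Let $\mu\ge1$ be an integer and $\tau\in\{1,\mu\}$. Put $y_p=e^{\tau X_{1p}}$ and $\phi(\gamma)=1/(1+\gamma\cdot y)$. For $a\in\{0,\dots,\mu-1\}^n$,
$$\partial^a\phi(\gamma)=(-1)^{|a|}\,|a|!\;y^a\,(1+\gamma\cdot y)^{-|a|-1}.$$
The forward difference quotient of order $a$ at $0$, with step $t<1$, is an average of this derivative over part of $[0,t\mu]^n$. So every $y^a$ is a linear combination of the $\mu^n$ values of $\phi$ on $t\{0,\dots,\mu-1\}^n$, up to error $te^{C\mu^2}$. The coefficients are at most $(2/t)^{n\mu}$.

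Hence $\mu^n$ probes and the keep head write all these monomials into one bank. If $K=1$, then $d=1$. Taking $\tau=1$ and $M=\mu=\lfloor(H-1)^{1/n}\rfloor$ then computes the sum in (C.1).

**Budgets.** Now let $K\ge2$, and first suppose $H\ge4n+6$. Put $w'=\lceil w/4\rceil$. For $k=K-1,\dots,1$, set
$$b_k=\min\Big\{H,\ \Big\lfloor w'\Big/\prod_{k<j<K}b_j\Big\rfloor\Big\}.$$
Their product lies in $[w'/2,w']$. Moreover, $b_1>1$ forces $b_2=\dots=b_{K-1}=H$. Put
$$b_K=\lfloor H/2\rfloor,\qquad \mu=\max\{1,\lfloor(b_1/4)^{1/n}\rfloor\}.$$

Let $G^1_1=\{0,\dots,\mu-1\}^n$, supported on the first row of $X$, and let $G^2_1=\mu G^1_1$. Their sum $Q$ is a box with $n$ sides equal to $\mu^2$ and all others equal to $1$. Use each of $b_2,\dots,b_{K-1}$ twice as a budget, and $b_K$ once. Then
$$cHw^2\le\Pi=\mu^{2n}\,b_K\prod_{k=2}^{K-1}b_k^2\le N.$$

Lemma C.1 requires $\mu^{2D}\le\Pi$. This is clear if $d=1$ or $\mu=1$. Otherwise every budget is at least $\mu^n$, and $K>d$ gives $\Pi\ge\mu^{n(2K-1)}\ge\mu^{2D}$.

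We obtain sets $G^1_k,G^2_k$ for $2\le k<K$, and a set $G_K$. Together with $G^1_1$ and $G^2_1$, they sum to a box containing $\{0,\dots,M-1\}^D$, where $M=\lfloor\Pi^{1/D}/4\rfloor$.

**First layer.** Load $x$ into both banks. Use probes to write $(e^{a\cdot x})_{a\in G^i_1}$ into bank $i$. This takes at most $1+2n+2\mu^n\le H$ heads.

**Middle layers.** In layer $k$, replace the list of exponentials in bank $i$ by its products with $e^{a\cdot x}$, for all $a\in G^i_k$. The keep head preserves $x$ and handles $a=0$. Every other $a$ takes one gate $i\to i$. The banks share heads, so the layer uses at most $b_k\le H$ heads. Each list has length at most $w'$, so the width is at most $d+m+2(D+w')\le W$.

**Last layer.** Bank $i$ now holds $e^{a\cdot x}$ for all $a\in G^i_1+\dots+G^i_{K-1}$. So the sum in (C.1) equals
$$\sum_{a\in G_K}e^{a\cdot x}\,(z^2)^\top C_az^1$$
for constant matrices $C_a$. Each term takes two gates $2\to1$, for a total of at most $H$ heads.

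**Small $H$.** Suppose $2\le H<4n+6$. If $K\le2n$, then $Hw^2$ is bounded. Otherwise run the construction at depth $K-2n+1$ with $\mu=1$, and spread its first layer over $2n$ layers with one load each. This changes $\Pi$ by a bounded factor.

**Weights.** The only inexact step is the difference quotient. The output is at most bilinear in the lists it produces, so it moves by at most $t\exp(N^C)$. Take $t=\exp(-N^{C'})$ with $C'$ large. Lemma A.3 then applies with $\ln R\le N^C$ and $\xi=N^{-r}$. ∎

### C.2 Many Layers

This construction uses only bank 1. We need a *division routine*. Given positive integers $q,J$ and a register $t$, perform
$$\theta_i=\mathrm{clip}(t-2^iq+1),\qquad t\leftarrow t-2^iq\,\theta_i,\qquad i=\lceil\log_2J\rceil,\dots,0.$$
Suppose initially $t\in[kq,kq+q-1]$ for an integer $0\le k\le J$. Then the $\theta_i$ are the binary digits of $k$, and the routine subtracts $kq$ from $t$. On every real input it subtracts at most $4Jq$. It takes $O(\ln(2J))$ layers and $O(1)$ registers.

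**Lemma C.2 (Table Lookup).** Let $u$ be a power of two, let $s,s',b$ be positive integers, and put $J=(H-1)u^2ss'$. Given $y_0,\dots,y_{J-1}\in[-1,1]$, a program maps each index $j$ to within $2\pi\cdot2^{-b}$ of $y_j$. It has $H$ heads, $3u+O(1)$ registers and $O(s+bs'+\ln(2J))$ layers.

On all real inputs of size polynomial in $2J$, Lemma A.3 applies with $\ln R\le(2J)^C$. If $H=2$, it applies with $R\le(2J)^C$.

*Proof.* Use division to write $j$ in mixed radix as $(j_1,\dots,j_5)$, with ranges of sizes $u,u,H-1,s,s'$. Build the one-hot vectors $e_{j_1},e_{j_2}\in\mathbb R^u$ from the binary digits. Each digit $\theta$ costs one update $v\mapsto((1-\theta)v,\theta v)$, up to reordering coordinates.

**Encoding.** Fix $(j_1,\dots,j_4)$, and let $y^{(0)},\dots,y^{(s'-1)}$ be the corresponding entries. Put
$$k_i=\Big\lfloor\frac{2^b\arccos y^{(i)}}{2\pi}\Big\rfloor,\qquad \gamma(j_1,j_2,j_3,j_4)=\cos\Big(2\pi\sum_ik_i2^{-b(i+1)}\Big).$$
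The map $t\mapsto2t^2-1$ doubles the angle. So its $bi$-th iterate at $\gamma$ is within $2\pi\cdot2^{-b}$ of $y^{(i)}$.

**Reading.** For each $i<s$, Vandermonde interpolation gives $u\times u$ matrices $V_{i,a}$ with
$$e_{j_2}^\top\sum_{a=0}^{H-2}e^{aj_3}V_{i,a}\,e_{j_1}=\gamma(j_1,j_2,j_3,i)\quad\text{for all }j_1,j_2,j_3.$$
Their entries are at most $e^{CH^2}$ by Lagrange's formula. One layer with $H-1$ gates computes the vector sum. A second computes the inner product, which is a quadratic form in the registers. Multiply by $\mathrm{hat}(j_4-i)$ and accumulate over $i$. This gives $\gamma(j_1,\dots,j_4)$ in $O(s)$ layers.

**Decoding.** Truncate the result to $[-1,1]$ and iterate $t\mapsto2t^2-1$. Accumulate the $bi$-th iterate with weight $\mathrm{hat}(j_5-i)$.

On any real input, the computed digits lie in $[0,1]$ and the iterates lie in $[-1,1]$. Only the reading step can create numbers of more than polynomial size, and it does not when $H=2$. This gives the bounds on $R$. ∎

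**Proposition C.2.** With $u,s,s',J$ as above, a program approximates any $f\in\mathcal F$ within $CJ^{-r/D}$. It has $H$ heads, width $3u+C$ and depth $C(s+s'\ln(2J))$. The bounds on $R$ are those of Lemma C.2.

*Proof.* Put $M=\lfloor J^{1/D}\rfloor-1$. We may assume $M\ge1$. For $\nu\in\{0,\dots,M\}^D$, let $P_\nu$ be the Taylor polynomial of $f$ of degree $r-1$ at $\nu/M$. Its Taylor coefficients lie in $[-1,1]$. The functions $\phi_\nu(x)=\prod_i\mathrm{hat}(Mx_i-\nu_i)$ form a partition of unity, so
$$\Big|f-\sum_\nu\phi_\nu P_\nu\Big|\le CM^{-r}.$$

Treat the $3^D$ classes $\nu\equiv\kappa\pmod3$ in turn, where $\kappa\in\{0,1,2\}^D$. The total weight of a class is
$$\omega_\kappa(x)=\prod_i\mathrm{ReLU}\big(1-\mathrm{dist}(Mx_i-\kappa_i,3\mathbb Z)\big).$$
To compute each distance, take the absolute value and then apply the folds $t\mapsto3\cdot2^l-|t-3\cdot2^l|$ for $l=\lceil\log_2M\rceil,\dots,-1$. Each fold preserves the distance to $3\mathbb Z$, and the result lies in $[0,3/2]$.

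If $\omega_\kappa(x)\ne0$, exactly one $\nu=\kappa+3k$ in the class has $\phi_\nu(x)\ne0$. For this $\nu$ we have $Mx_i-\kappa_i+1\in[3k_i,3k_i+2]$. So division by $3$ finds $k$ exactly. Look up the coefficients of $P_\nu$ at index $\sum_ik_i(M+1)^{i-1}$, with $b=\lceil r\log_2(2J)\rceil$. Evaluate the polynomial, multiply by $\omega_\kappa(x)$ and accumulate.

If $\omega_\kappa(x)=0$, the same steps obey the bounds on $R$ and contribute zero. ∎

### C.3 Proofs of Theorem 4.1, Part 2, and the Corollaries

**Theorem 4.1, part 2.** Proposition C.1 gives the bound with $Hw^2$. If $K\le C_1\ln N$, it also gives the bound with $N/\ln^2N$.

Otherwise let $u$ be the largest power of two not exceeding $\max\{1,w/4\}$. Put $s=\lfloor c_1K\rfloor$ and $s'=\lfloor c_1K/\ln N\rfloor$. Choose $c_1$ small and then $C_1$ large. We get $cN/\ln N\le J\le N$, and the program of Proposition C.2 fits in width $W$ and depth $K$. Pad it with keep layers and apply Lemma A.3 with $\xi=N^{-r}$. ∎

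**Corollary 5.1.** Apply Proposition C.2 with $H=2$, $s=s'=1$ and $u=\Theta(\delta^{D/(2r)})$. Then $R\le\delta^C$, and Lemma A.3 gives the weight bound. For the converse, Theorem 4.1 gives $N\ge c\delta^{D/(4r)}$, while $N\le K^2H^{2K}\le e^{4HK}$. ∎

**Corollary 5.2.** For $H\ge2$, Proposition C.1 shows that $H^{2K-1}\ge C\delta^{D/r}$ suffices. At the least such $H$ or $K$, its weights satisfy $\ln B\le\delta^C$.

Conversely, Theorem 4.1 requires $N\ln(N\ln B)\ge c\delta^{D/r}$. If $H\ge2$ and $H^{2K-1}\le\delta^{D/r}$, then $K=O(\ln\delta)$. Hence for $H\ge2$ we always have
$$H^{2K-1}=\Omega\big(\delta^{D/r}/\ln^3\delta\big).$$
This proves parts 1 and 2. For $H=1$ we have $N=K^2$, which proves part 3. Part 4 follows because $H/\ln H$ is smallest at $H=3$ among integers $H\ge2$. ∎

## D Proof of Theorem 5.1

### D.1 Upper Bound

We first compute $v_0^{-1/2}$ for $v_0\in[\epsilon^2,1]$. Start from $(v,s)=(v_0,1)$ and apply updates $(v,s)\leftarrow(\mu^2v,\mu s)$. They preserve $v=s^2v_0$.

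**Range reduction.** Put $l=\lceil\log_2\log_2\delta\rceil$. For $M=2^{2^i}$ with $i=l,\dots,0$, use
$$\mu=1+(M-1)\,\mathrm{clip}(2-2M^2v).$$
We have $\mu=M$ if $M^2v\le1/2$, and $\mu=1$ if $M^2v\ge1$. So the update maps $[1/(2M^4),1]$ into $[1/(2M^2),1]$. At the end, $v\in[1/8,1]$.

**Newton iteration.** Now use $\mu=(3-v)/2$. The new value $v'$ satisfies
$$0\le1-v'=(1-v)^2(4-v)/4\le(1-v)^2.$$
After $O(\ln\ln\delta)$ steps, $s$ equals $v_0^{-1/2}$ up to relative error $\epsilon^4$.

For $1/x$ and $\sqrt x$, take $v_0=\epsilon x$ and output $\epsilon s^2$ and $\sqrt\epsilon\,xs$ respectively. For the schedule, take $v_0=1-e^{-x}$ and output $v_0s$. All values and coefficients are at most $\delta^C$. Lemma A.3 finishes the proof. ∎

### D.2 A Growth Lemma

The next lemma is a weak form of the minimum-modulus estimate of Beurling (1933). We write $|E|$ for Lebesgue measure.

**Lemma D.1.** Let $u$ be holomorphic on $|z|<e^\tau$, with $|u|\le e^\beta$ and $\beta\ge2$. Let $E\subset(-\infty,\tau)$ be measurable, with $|u(e^t)|\le1$ for $t\in E$. Then there is $\tau'\in[-\infty,\tau]$ such that
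$$|u|\le e\ \text{ on }|z|<e^{\tau'},\qquad |E\cap[\tau',\tau)|\le C\ln\beta.$$

*Proof.* The function $\varphi(t)=\ln\max_{|z|=e^t}|u(z)|$ is nondecreasing. Put $\tau'=\sup\{t<\tau:\varphi(t)\le1\}$.

Fix an integer $t\in(\tau',\tau-1)$, and rescale the disc of radius $e^{t+1}$ to the unit disc. After factoring out the zeros $a$ of $u$, the function $v=\varphi(t+1)-\ln|u|$ is a nonnegative harmonic function plus a finite sum of Green functions
$$G(z,a)=\ln\Big|\frac{1-\bar az}{z-a}\Big|.$$
We claim that, whenever $|z_0|=1/e$,
$$\int_{e^{-2}}^{e^{-1}}v(x)\,\frac{dx}x\le Cv(z_0).\tag{D.1}$$

For the harmonic part this is Harnack's inequality. For a Green function, $1-e^{-2G}\le2G\le e^{2G}-1$ gives
$$\frac{(1-|z|^2)(1-|a|^2)}{|1-\bar az|^2}\le2G(z,a)\le\frac{(1-|z|^2)(1-|a|^2)}{|z-a|^2}.$$
So $G(z_0,a)\ge c(1-|a|)$. The integral of $G(\cdot,a)$ is at most $C(1-|a|)$. This follows from the upper bound if $|a|\ge1/2$, and from integrability of the logarithm otherwise. Hence (D.1) holds.

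Choose $z_0$ where $|u|$ is largest on its circle. Then (D.1) gives
$$|E\cap[t-1,t]|\;\varphi(t+1)\le C\big(\varphi(t+1)-\varphi(t)\big).$$
Thus $|E\cap[t-1,t]|\le C\ln(\varphi(t+1)/\varphi(t))$. These intervals cover all of $[\tau',\tau)$ except a set of measure at most $2$. Since $1<\varphi\le\beta$ on $(\tau',\tau)$, the sum telescopes to at most $C\ln\beta$. ∎

### D.3 Lower Bound

In the next proposition, constants may also depend on $a$, $\gamma$ and $\rho$.

**Proposition D.1.** Let $Z_0(x)$ be real affine in $x$, with norm at most $\rho$ on the complex unit disc. Fix $a\ge1$ and $\gamma>0$. Suppose the output of a Transformer satisfies
$$a^{-1}\le x^\gamma g(x)\le a\quad\text{for }x\in[e^{-L},1].$$
Then $L\le C\,2^{m^2HK}HK\ln\beta$, with $\beta$ as in Lemma A.1.

*Proof.*

**Patterns.** Put $\Lambda=2\beta+\ln(2ma)$. The *pattern* at $x$ records, for each head and query in each layer, the keys whose logits are within $\Lambda$ of the largest. There are at most $2^{m^2HK}$ patterns.

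Fix a pattern $\pi$. Let $E$ be the set of $t\in[-L,0)$ for which $e^t$ has pattern $\pi$. It suffices to prove $|E|\le CHK\ln\beta$.

Let $g_\pi$ be the network masked by $\pi$. At $x=e^t$ with $t\in E$, masking changes each attention weight by at most $me^{-\Lambda}$. By Lemma A.1, outputs and logits change by at most $1/(2a)$. So on $E$, allowed logits in one column of $g_\pi$ differ by at most $\Lambda+2$, and
$$(2a)^{-1}\le e^{\gamma t}g_\pi(e^t)\le2a.\tag{D.2}$$

**Holomorphic extension.** We extend $g_\pi$ layer by layer to a disc $|z|<e^\tau$, starting from $\tau=0$. Suppose the input of a layer has been extended, with logits bounded by $e^\beta$.

Let $\ell$ be the difference of two allowed logits in one column. Apply Lemma D.1 to $\ell/(\Lambda+2)$, and replace $\tau$ by $\tau'-\ln(2e(\Lambda+2))$. This removes measure at most $C\ln\beta$ from $E\cap(-\infty,\tau)$. By Schwarz's lemma, $|\ell(z)-\ell(0)|\le1$ on the new disc. As $\ell(0)$ is real, $|\mathrm{Im}\,\ell|\le1$ there.

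Do this for all of the at most $Hm^3$ differences in the layer. In each column, let $\ell_p$ be the differences from one fixed allowed logit. Then
$$\mathrm{Re}\sum_pe^{\ell_p}\ge\cos(1)\sum_p|e^{\ell_p}|\ge\tfrac12\sum_p|e^{\ell_p}|.$$
So each masked softmax column is holomorphic, with $\ell_1$ norm at most $2$. The layer multiplies the state norm by at most $2mHB$. Hence the next logits and the output remain bounded by $e^\beta$.

After $K$ layers we have removed measure at most $CHK\ln\beta$. If $\tau$ ever becomes $-\infty$, we are done. Otherwise $g_\pi$ is holomorphic on $|z|<e^\tau$.

**The remaining scales.** Suppose $E'=E\cap(-\infty,\tau)$ is nonempty. Choose $t_0\in E'$ with $t_0\le\inf E'+1$, and put $u=6ae^{\gamma t_0}g_\pi$. By (D.2), $u(e^{t_0})\ge3$. Also $|u(e^t)|\le1$ on
$$E''=\{t\in E':t\ge t_0+\gamma^{-1}\ln(12a^2)\}.$$
Apply Lemma D.1 to $u$ and $E''$. Since $3>e$, we have $\tau'\le t_0$. Thus $|E''|\le C\ln\beta$, and so $|E'|\le C\ln\beta$. ∎

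**Proof of Theorem 5.1, part 2.** For the reciprocal, apply Proposition D.1 with $\gamma=1$, $a=2$ and $L=\ln\delta$.

For the other two targets, $\sqrt x\,f'(x)$ lies between two positive constants on $(0,1]$. Put $h=\sqrt\epsilon$ and
$$\tilde g(x)=\frac{g(x/2+h)-g(x/2)}h.$$
For $x\in[2h,1]$, this is within $2h$ of $f'(y)$ for some $y\in[x/2,x]$. So $\sqrt x\,\tilde g(x)$ also lies between two positive constants.

Two copies of $g$, run side by side on a stacked affine input, compute $\tilde g$ with $2H$ heads and weight bound $B/h$. Apply Proposition D.1 with $\gamma=1/2$ and $L=\ln(1/(2h))$.

In all three cases $\ln\beta\le C(\ln(2HK)+\ln\ln(B\delta))$. Therefore $\ln\delta\le2^{CHK}\ln\ln(B\delta)$, which is the claim. ∎
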